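\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\res}{\operatorname{res}}

\title{The Sharp Threshold for Overpowering Elites with Random Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each node of a social network hold one of two opinions, black or white, and let all nodes repeatedly and simultaneously adopt the opinion that prevails among their neighbors. At the start only the elites are black. They make up at most an $\alpha$ fraction of the nodes, and each of them is counted $r$ times. Out and Zehmakan showed that, for $\alpha=0.05$ and $r\le 10$, a network of average degree $\bar d$ can be protected from the elites by adding a good enough expander of degree $cr\bar d$, where $c$ is a large constant.

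We find the optimal constant for every $r\ge1$ and every $0<\alpha<1/(r+1)$. Let
\[
\theta=\frac{\bigl(1-(r+1)\alpha\bigr)\bigl(2r+1-(2r^2-r+1)\alpha\bigr)}{4r^2}.
\]
We prove that adding a $d$-regular graph with normalized second absolute eigenvalue $\sigma$ keeps black in the minority forever, provided that $\bar d<(\theta-\kappa\sigma)d$ for an explicit $\kappa=\kappa(r,\alpha)$.

We also prove matching negative results, for bounded degrees and sufficiently many nodes. Every added graph of average degree $d$ is defeated by some network with $\bar d\le\theta d+\mathcal O(1)$. For large $d$, a random $d$-regular graph is defeated, with probability tending to one, by a network with $\bar d\le(\theta+\varepsilon)d$ that is fixed in advance. If the network may depend on the random graph, the critical average degree is $\theta d-\Theta(\sqrt d)$.
\end{abstract}

\section{Introduction}

People revise their views by listening to those around them, and some voices carry much further than others. A small group of prominent and well-connected individuals may therefore be able to impose its view on a population that initially disagrees with it. One remedy is for everybody to listen to a few more people, chosen at random. Since connections take effort to maintain, it matters how many of them are needed.

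A standard setting for this question is the \emph{majority model}. The nodes of a graph are black or white, and in every round each node takes the color that is in the majority among its neighbors, keeping its own color if there is a tie. A set $Z$ of nodes, the \emph{elites}, has \emph{influence factor} $r$: the color of an elite is counted $r$ times. Initially the elites are black and everybody else is white. We call $Z$ a \emph{winning set} if from some round on more than half of the nodes are black, and a \emph{dynamo} if eventually all of them are.

The experiments of Avin, Lotker, Mizrachi and Peleg~\cite{avin} show that real social networks have very small winning sets. As a countermeasure, Out and Zehmakan~\cite{oz} proposed to add a random $d$-regular graph $G_2$ to the network $G_1$. Their main theorem (Theorem~2 in the arXiv version) concerns $n$-node networks of average degree $\bar d$, with $|Z|=0.05n$ and $r\le10$. It states that white wins if $d=cr\bar d$ and the normalized second absolute eigenvalue $\sigma$ of $G_2$ is at most $\beta$, for suitable constants $c$ and $\beta$. They did not optimize these constants. Their calculation requires $c>200$ and $\beta<0.0014$, whereas their experiments use $c=2$.

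\subsection{Our contribution}

\paragraph{Question 1.}\textit{How many random friends suffice against $\alpha n$ elites with influence factor $r$?}

For $r\ge1$ and $0<\alpha<1/(r+1)$, define
\begin{equation}\label{eq:theta}
\theta:=\frac{\bigl(1-(r+1)\alpha\bigr)\bigl(2r+1-(2r^2-r+1)\alpha\bigr)}{4r^2},
\qquad
\kappa:=\frac{2r+1}{4r^2}\bigl(1+2r\sqrt\alpha+2r\alpha\bigr).
\end{equation}
The condition on $\alpha$ says that the elites hold less than half of the total influence. If they hold more, they win on a good expander even when $G_1$ has no edges.

\paragraph{Contribution 1.} We prove that if $\bar d<(\theta-\kappa\sigma)d$, then white has a strict majority in every round (Theorem~\ref{thm:main}). This holds for all $n$ and all such $r$ and $\alpha$. In the setting of~\cite{oz}, it shows that every $c>c^*=7.7632\ldots$ works with a suitable $\beta$. For sufficiently small elites, any $\sigma<1$ is enough, with a degree just above $4r^2\bar d/((2r+1)(1-\sigma))$.

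\paragraph{Question 2.}\textit{Could fewer connections, perhaps more carefully designed, give the same guarantee?}

\paragraph{Contribution 2.} They could not. For every graph $G_2$ of average degree $d$, with bounded maximum degree and sufficiently many nodes, there is a network with $\bar d\le\theta d+\mathcal O(1)$ in which the elites still form a dynamo after $G_2$ is added (Theorem~\ref{thm:any}). It does not help to draw the random edges after the network is fixed either. For large fixed $d$, a single network with $\bar d\le(\theta+\varepsilon)d$ defeats almost all $d$-regular graphs (Theorem~\ref{thm:fixed}). Hence the constant $\theta$ is optimal for each pair $(r,\alpha)$, and so is the value $c^*$ above.

\paragraph{Question 3.}\textit{How close does a random regular graph come to the ideal value $\theta d$?}

\paragraph{Contribution 3.} For large fixed $d$, the least average degree of a network that defeats a given random $d$-regular graph is $\theta d-\Theta(\sqrt d)$, with probability tending to one (Theorem~\ref{thm:second} and Corollary~\ref{cor:window}). For these graphs, the error term in Theorem~\ref{thm:main} therefore has the right order.

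\subsection{Preliminaries}

\subsubsection{Graph Definitions.}
All graphs are simple and have the same node set $V$, with $|V|=n$. We consider $G_1=(V,E_1)$, $G_2=(V,E_2)$ and their union $G=(V,E_1\cup E_2)$, with adjacency matrices $A_1$, $A_2$ and $A$. The average degree of $G_1$ is $\bar d$. We write $d_S(v)$ for the number of neighbors of $v$ in $S$, and $e(S,S')$ for the number of adjacent ordered pairs in $S\times S'$. Both refer to $G_2$ unless a superscript says otherwise. If $G_2$ is $d$-regular, $\sigma=\sigma(G_2)$ is the operator norm of $A_2/d$ on the vectors with zero sum.

For $x\in\mathbb R^V$, let $\mu(x):=\frac1n\sum_v x_v$ and $\sd(x):=\bigl(\frac1n\sum_v(x_v-\mu(x))^2\bigr)^{1/2}$. The indicator vector of $S$ is $\one_S$. For a real number $x$, let $x^+:=\max(x,0)$ and $x^-:=\max(-x,0)$.

\paragraph{Random Graphs.} $\mathcal G_{n,d}$ is a uniformly random $d$-regular graph on $V$, where $dn$ is even. An event holds a.a.s.\ if its probability tends to $1$ as $n\to\infty$. By Friedman's theorem~\cite{friedman}, for each fixed $d\ge3$ we have $\sigma(\mathcal G_{n,d})\le2/\sqrt d$ a.a.s.

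\subsubsection{Model.}
Let $M:=V\setminus Z$, and let $\rho(v):=r$ for $v\in Z$ and $\rho(v):=1$ for $v\in M$. Here $r\ge 1$ is any real number. For $X\subseteq V$, define the vector $p_X$ by
\[
p_X(v):=\begin{cases}\rho(v)&\text{if }v\in X,\\-\rho(v)&\text{otherwise.}\end{cases}
\]
Let $B_t$ and $W_t$ be the sets of black and white nodes in round $t$, with $B_0=Z$. In round $t+1$, node $v$ is black if $(Ap_{B_t})_v>0$, is white if $(Ap_{B_t})_v<0$, and otherwise keeps its color. Note that every entry of $Ap_X$ is nondecreasing in $X$.

We use the abbreviations
\[
D:=1-(r+1)\alpha,\qquad Q:=1+(r-1)\alpha.
\]
When $|Z|=\alpha n$, the total influence is $Qn$ and the initial lead of white in influence is $Dn$. Expanding the products shows that
\begin{equation}\label{eq:forms}
4r^2\theta=D\bigl((2r-1)D+2Q\bigr),\qquad
\theta=\frac{2r+1}{r^2}\cdot\frac{D^2}{4}+\frac{\alpha D}{r}.
\end{equation}

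\subsection{Prior Works}

\paragraph{Small Winning Sets and Expansion.} Berger~\cite{berger} constructed arbitrarily large graphs with dynamos of constant size. Good regular expanders behave very differently, since a clear initial majority prevails on them~\cite{mnt,z18}. A result of this kind for a model with uncolored nodes is given in~\cite{z21}. These results require the whole network to be an expander. To our knowledge, the theorem of~\cite{oz} is the best previous guarantee for weighted elites in the union of an expander and an arbitrary graph. The same countermeasure was later tested experimentally for preference diffusion~\cite{z24}.

\paragraph{Manipulation by Adding Links.} The complexity of steering majority dynamics by changing links is studied in~\cite{be}. For irreversible threshold processes, the cheapest way to start a cascade through incentives or links to external influencers is studied in~\cite{incentives,links,fk,cfd}. From this literature we take the idea of fixing an activation order and paying each node its deficit. The use of a random order goes back at least to~\cite{abw}. In our setting the influencers can change color themselves, and the cost of keeping them black enters the constant $\theta$.

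\paragraph{Potential Functions and Cuts.} The bilinear potential that we use is the classical tool for bounding the period and the stabilization time of symmetric threshold dynamics~\cite{go,pt}. It is applied to the stabilization time in~\cite{oz}, on two copies of the node set. Related counts of cut edges give lower bounds on monotone dynamos~\cite{peleg}. Our new step is to compare the potential with two different reference states and to combine the two inequalities so that the result is tight. The $\sqrt d$ gain in Theorem~\ref{thm:second} is inspired by Alon's upper bound on the edge expansion of regular graphs~\cite{alon}.

\section{Random Friends Overpower Elites}

We need two lemmas. The first is the usual expander mixing lemma, stated for vectors.

\begin{lemma}\label{lem:mix}
If $G_2$ is $d$-regular, then for all $x,y\in\mathbb R^V$,
\[
\sum_v\bigl((A_2x)_v-d\mu(x)\bigr)^2\le\sigma^2d^2n\,\sd(x)^2,
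\qquad
\bigl|x^\top A_2y-dn\,\mu(x)\mu(y)\bigr|\le\sigma dn\,\sd(x)\sd(y).
\]
\end{lemma}

\begin{proof}
Write $x=\mu(x)\one_V+x'$, so that $x'$ has zero sum and norm $\sqrt n\,\sd(x)$. Then $A_2x=d\mu(x)\one_V+A_2x'$, where $A_2x'$ has zero sum and norm at most $\sigma d\|x'\|$. This is the first claim, and the second follows by Cauchy--Schwarz.
\end{proof}

The majority model may oscillate, so we dominate it by two growing sets, one for the even rounds and one for the odd rounds. Given a pair $(X,Y)$ of node sets, a \emph{move} either adds to $X$ a node $v\notin X$ with $(Ap_Y)_v\ge0$, or adds to $Y$ a node $v\notin Y$ with $(Ap_X)_v\ge0$. Define the potential
\[
\Phi(X,Y):=p_X^\top Ap_Y .
\]

\begin{lemma}\label{lem:moves}
\begin{itemize}
\item[(i)] If $(X,Y)$ is reached from $(X_0,Y_0)$ by moves, then $\Phi(X,Y)\ge\Phi(X',Y')$ whenever $X_0\subseteq X'\subseteq X$ and $Y_0\subseteq Y'\subseteq Y$.
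\item[(ii)] If no move is possible from $(X,Y)$ and $B_t\subseteq X$, then $B_{t+2j}\subseteq X$ and $B_{t+2j+1}\subseteq Y$ for all $j\ge0$. The same holds with the white sets in place of the black sets.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A move that adds $v$ to $X$ changes $\Phi$ by $2\rho(v)(Ap_Y)_v\ge0$, and the other kind of move is symmetric. Let $(X_i,Y_i)$ be the given sequence of pairs. The sequence $(X_i\cup X',Y_i\cup Y')$ leads from $(X',Y')$ to $(X,Y)$. Since $Ap_S$ is nondecreasing in $S$, each of its steps is a move or changes nothing.

(ii) If $v\in B_{t+1}$, then $(Ap_X)_v\ge(Ap_{B_t})_v\ge0$. As no move is possible, $v\in Y$. Repeat this with the roles of $X$ and $Y$ exchanged. The claim for white follows in the same way from $p_{W_t}=-p_{B_t}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $0<\alpha<1/(r+1)$, and let $\theta,\kappa$ be as in~\eqref{eq:theta}. Let $G_2$ be $d$-regular and let $G_1$ be any graph with
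\[
\bar d<\bigl(\theta-\kappa\,\sigma(G_2)\bigr)d .
\]
Then for every set $Z$ of at most $\alpha n$ elites with influence factor $r$, the majority model on $G$ with $B_0=Z$ satisfies $|B_t|<n/2$ for all $t$.
\end{theorem}

\begin{proof}
On $[0,1/(r+1))$, the function $\theta$ decreases and $\kappa$ increases with $\alpha$. So we may assume that $\alpha=|Z|/n$. Deleting $E_1\cap E_2$ from $E_1$ leaves $G$ unchanged and does not increase $\bar d$, so we may also assume that $A=A_1+A_2$. Suppose that $G_1$ has $a\cdot dn$ edges between $Z$ and $M$ and $b\cdot dn$ edges inside $Z$. Then
\begin{equation}\label{eq:budget}
2(a+b)\le\bar d/d .
\end{equation}
For a node set $X$, let $g(X):=-\mu(p_X)=Q-\frac2n\sum_{v\in X}\rho(v)$. This function is decreasing in $X$, with $g(\emptyset)=Q$ and $g(Z)=D>0$.

Assume for a contradiction that $|B_t|\ge n/2$ for some $t$. Starting from $(Z,\emptyset)$, perform moves for as long as possible. By Lemma~\ref{lem:moves}(ii), one of the two sets eventually has at least $n/2$ nodes. If $X\supseteq Z$ and $|X|\ge n/2$, then $g(X)\le Q-1-2(r-1)\alpha\le0$. Hence there is a first pair $(X,Y)$ in the sequence for which
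\[
g(X)\le0\quad\text{or}\quad g(Y)\le0\quad\text{or}\quad|Y|\ge n/2 .
\]
This is not the initial pair, and a move changes only one set. Therefore at least one of $g(X)$ and $g(Y)$ is positive. Put
\[
S:=X\setminus Z,\qquad T:=Y\setminus Z,\qquad U:=Y\cap Z,\qquad\gamma:=g(X)g(Y).
\]
We compare $\Phi(X,Y)$ with the potential of two smaller pairs. Recall that an edge $\{u,v\}$ contributes $p_X(u)p_Y(v)+p_X(v)p_Y(u)$ to $\Phi(X,Y)$.

\medskip\noindent\textit{Comparison with $(Z,U)$.} Lemma~\ref{lem:moves}(i) gives $\Phi(X,Y)-\Phi(Z,U)\ge0$. Consider first the edges of $G_1$. An edge inside $Z$ contributes equally to both potentials. An edge inside $M$ contributes its maximum value $2$ to $\Phi(Z,U)$. An edge between $Z$ and $M$ always contributes a value in $[-2r,2r]$. So $G_1$ contributes at most $4ra\cdot dn$ to the difference.

Since $p_X=p_Z+2\one_S$ and $p_Y=p_U+2\one_T$, the contribution of $G_2$ to the difference is
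\[
p_Z^\top A_2(2\one_T)+(2\one_S)^\top A_2p_U+(2\one_S)^\top A_2(2\one_T).
\]
We apply Lemma~\ref{lem:mix} to each summand. The three main terms add up to $dn(\gamma-Dg(U))$. For the errors, $\sd(2\one_S)$ and $\sd(2\one_T)$ are at most $1$. Also, $\sd(p_Z)$ and $\sd(p_U)$ are at most $(r+1)\sqrt\alpha$, because $p_Z+\one_V$ and $p_U+\one_V$ vanish outside $Z$ and have entries of absolute value at most $r+1$. We obtain
\begin{equation}\label{eq:first}
4ra\ge Dg(U)-\gamma-\sigma\bigl(1+2(r+1)\sqrt\alpha\bigr).
\end{equation}

\medskip\noindent\textit{Comparison with $(Z,\emptyset)$.} Again $\Phi(X,Y)-\Phi(Z,\emptyset)\ge0$. Edges inside $M$, between $Z$ and $M$, and inside $Z$ contribute $2$, $0$ and $-2r^2$ to $\Phi(Z,\emptyset)$, respectively. They contribute at most $2$, $2r$ and $2r^2$ to $\Phi(X,Y)$. So $G_1$ contributes at most $(2ra+4r^2b)dn$ to the difference. For $G_2$ we apply Lemma~\ref{lem:mix} to $p_X^\top A_2p_Y$ and $p_Z^\top A_2p_\emptyset$, using
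\[
\sd(p_X)\sd(p_Y)\le\frac1n\sum_v\rho(v)^2\le1+r^2\alpha,\qquad
\sd(p_Z)\sd(p_\emptyset)=(r^2-1)\alpha(1-\alpha)\le r^2\alpha .
\]
We obtain
\begin{equation}\label{eq:second}
2ra+4r^2b\ge DQ-\gamma-\sigma(1+2r^2\alpha).
\end{equation}

\medskip\noindent\textit{Combining the two.} Multiply~\eqref{eq:first} by $2r-1$, multiply~\eqref{eq:second} by $2$, and add. The left side becomes $8r^2(a+b)$. The coefficient of $-\sigma$ on the right is
\[
2r+1+2(2r-1)(r+1)\sqrt\alpha+4r^2\alpha\le(2r+1)(1+2r\sqrt\alpha+2r\alpha)=4r^2\kappa .
\]
Together with~\eqref{eq:budget}, this gives
\[
4r^2\bigl(\bar d/d+\kappa\sigma\bigr)\ge\Lambda:=(2r-1)Dg(U)+2DQ-(2r+1)\gamma .
\]
To contradict the hypothesis, it remains to show that $\Lambda\ge4r^2\theta$.

If $\gamma\le0$, this follows from $g(U)\ge g(Z)=D$ and~\eqref{eq:forms}. If $\gamma>0$, then both $g(X)$ and $g(Y)$ are positive, so $|Y|\ge n/2$. Moreover $\gamma\le Dg(Y)$, since $g(X)\le D$. Thus
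\begin{align*}
\Lambda/D&\ge(2r-1)\bigl(g(U)-g(Y)\bigr)+2\bigl(Q-g(Y)\bigr)
=\frac{(4r-2)|T|+4(|T|+r|U|)}{n}\\
&=\frac{(4r+2)|Y|-2|U|}{n}\ge2r+1-2\alpha\ge2r+1-(2r^2-r+1)\alpha,
\end{align*}
where the last step uses $r\ge1$. By~\eqref{eq:theta}, $\Lambda\ge4r^2\theta$ in this case too.
\end{proof}

Friedman's theorem now gives the following.

\begin{corollary}\label{cor:random}
Let $r\ge1$ and $0<\alpha<1/(r+1)$, and fix $d\ge3$. A.a.s., $G_2=\mathcal G_{n,d}$ keeps black in the minority in every round, simultaneously for all $G_1$ with $\bar d<\theta d-2\kappa\sqrt d$ and all $Z$ with $|Z|\le\alpha n$.
\end{corollary}

\paragraph{The Parameters of Out and Zehmakan.} Let $\alpha=0.05$ and $1\le r\le10$. The quantity $r\theta=D\bigl((\frac12+\frac1{4r})D+\alpha\bigr)$ decreases with $r$ and equals $0.1288125$ at $r=10$. Also $r\kappa<3.4$ in this range. So $d\ge cr\bar d$ and $\sigma\le\beta$ suffice whenever
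\[
1/c+3.4\beta<0.1288125 .
\]
For example, one can take $c=10$ and $\beta=0.008$. Every $c>c^*:=1/0.1288125=7.7632\ldots$ works with some $\beta>0$.

\paragraph{Small Elites.} As $\alpha\to0$, both $\theta$ and $\kappa$ tend to $(2r+1)/(4r^2)$. Hence, if $\sigma<1$ and
\[
\frac{d}{\bar d}>\frac{4r^2}{(2r+1)(1-\sigma)},
\]
then Theorem~\ref{thm:main} applies with some $\alpha>0$ that depends only on $r$, $\sigma$ and $d/\bar d$. In particular, the degree $d=2r\bar d$ used in the experiments of~\cite{oz} protects every network from sufficiently small elites as soon as $\sigma<1/(2r+1)$.

\section{Limits of the Countermeasure}

In this section and in the appendix, $r\ge1$ and $0<\alpha<1/(r+1)$ are fixed unless stated otherwise. Constants in $\mathcal O(\cdot)$ depend only on $r$ and $\alpha$. The notation $o(\cdot)$ refers to $n\to\infty$ with all other parameters, including the degree bounds, fixed.

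\paragraph{Arbitrary Added Graphs.} We build networks in which the elites convert the other nodes one at a time. Given $G_2$, $Z$ and a linear order on $M$, define the \emph{deficit} of a node by
\[
\delta(z):=d_M(z)-rd_Z(z)\quad(z\in Z),\qquad
\delta(v):=d_M(v)-rd_Z(v)-2i(v)\quad(v\in M),
\]
where $i(v)$ is the number of $G_2$-neighbors of $v$ in $M$ that precede $v$.

\begin{lemma}\label{lem:cascade}
Let $G_2$ have maximum degree at most $\Delta$, and let $n$ be large in terms of $r,\alpha,\Delta$. For every $Z$ of size $\lfloor\alpha n\rfloor$ and every order on $M$, there is a graph $G_1$ such that $Z$ is a dynamo in $G$ and
\[
\bar d\le\frac{2r+1}{r^2n}\sum_{v\in M}\delta(v)^++\frac1{rn}\sum_{z\in Z}\delta(z)^++4 .
\]
\end{lemma}

\begin{proof}
Go through the nodes $v\in M$, and join each to $k_v:=\lfloor\delta(v)^+/r\rfloor+1\le\Delta+1$ elites. Use only elites that are not yet adjacent to $v$ and have so far received fewer than $4(\Delta+1)/\alpha$ new edges. The last condition excludes at most $\alpha n/4$ elites, so this is possible for large $n$. Let $\ell_z$ be the number of new edges at $z\in Z$. Their total is
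\[
m:=\sum_{z\in Z}\ell_z\le\frac1r\sum_{v\in M}\delta(v)^++|M| .
\]

Next, we give each elite $z$ at least $h_z:=\lceil(\delta(z)^++\ell_z)/r\rceil$ new neighbors in $Z$. While two non-adjacent elites both have fewer than required, join them. All degrees stay bounded independently of $n$, and the elites that remain short form a clique. So their number is bounded, and a bounded number of further edges inside $Z$ satisfies them. The graph $G_1$ of all new edges has
\[
\bar dn\le2m+\sum_{z\in Z}h_z+o(n)\le\Bigl(2+\frac1r\Bigr)m+\frac1r\sum_{z\in Z}\delta(z)^++|Z|+o(n),
\]
which gives the stated bound.

Every elite satisfies $rd^G_Z(z)\ge d^G_M(z)$, so by induction $Z$ is black in all rounds. If all predecessors of $v\in M$ are black in round $t$, then $(Ap_{B_t})_v\ge rk_v-\delta(v)>0$. Hence the $j$-th node of $M$ is black from round $j$ on.
\end{proof}

We will also use the following inequality, valid for every real $x$:
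\begin{equation}\label{eq:sum}
\sum_{i\ge0}(x-2i)^+\le\frac{(x+1)^2}{4}.
\end{equation}
Indeed, if the sum has $k$ positive terms, then it equals $k(x+1-k)$.

\begin{theorem}\label{thm:any}
There is a constant $C=C(r,\alpha)$ such that the following holds for every $\Delta$ and all $n\ge n_0(r,\alpha,\Delta)$. For every graph $G_2$ with average degree $d$ and maximum degree at most $\Delta$, there are a graph $G_1$ with $\bar d\le\theta d+C$ and a set of $\lfloor\alpha n\rfloor$ elites that is a dynamo in $G$.
\end{theorem}

\begin{proof}
Choose $Z$ uniformly among the sets of size $\lfloor\alpha n\rfloor$, and then order $M$ uniformly at random. On any bounded set of nodes, the indicators of membership in $Z$ are within total variation distance $o(1)$ of independent Bernoulli($\alpha$) variables. Deficits are bounded by $r\Delta$ in absolute value. We may therefore compute with independent indicators, at a cost of $o(1)$ per node.

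Fix a node $v$ of degree $k$, and let $x:=d_M(v)-rd_Z(v)$. This variable is independent of whether $v\in Z$, and has mean $Dk$ and variance $\mathcal O(k)$. For $k\ge1$ we have $x^+\le x+(x-Dk)^2/(4Dk)$, so $\E[x^+]\le Dk+\mathcal O(1)$. For $k=0$ this is trivial. Summing over all nodes gives
\begin{equation}\label{eq:elite}
\E\sum_{z\in Z}\delta(z)^+\le\bigl(\alpha Dd+\mathcal O(1)\bigr)n .
\end{equation}

Now condition on $v\in M$, and let $j:=d_M(v)+1$. Given $Z$, the number $i(v)$ is uniform on $\{0,\dots,j-1\}$. By~\eqref{eq:sum}, the conditional expectation of $\delta(v)^+$ is at most $(x+1)^2/(4j)$. We have $x+1=(r+1)j-r(k+1)$. Since $j-1$ is binomial,
\[
\E[j]=(1-\alpha)(k+1)+\alpha,\qquad
\E[1/j]=\frac{1-\alpha^{k+1}}{(1-\alpha)(k+1)} .
\]
Consequently
\[
\E\,\frac{(x+1)^2}{j}\le(k+1)\Bigl((r+1)^2(1-\alpha)-2r(r+1)+\frac{r^2}{1-\alpha}\Bigr)+(r+1)^2\alpha
=\frac{(k+1)D^2}{1-\alpha}+(r+1)^2\alpha .
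\]
As $v\in M$ has probability $1-\alpha$, we get $\E\sum_{v\in M}\delta(v)^+\le(D^2d/4+\mathcal O(1))n$. By~\eqref{eq:elite} and~\eqref{eq:forms}, the bound in Lemma~\ref{lem:cascade} has expectation at most $\theta d+\mathcal O(1)$. Some choice of $Z$ and of the order does at least as well.
\end{proof}

Taking $r=10$, $\alpha=0.05$ and $G_2=\mathcal G_{n,d}$ with $d$ large shows that, for $c<c^*$, the condition $d\ge cr\bar d$ is not sufficient for any $\beta>0$.

\paragraph{A Network Fixed in Advance.} The network in Theorem~\ref{thm:any} depends on $G_2$. In applications the network comes first and the random edges are drawn afterwards. To show that the threshold is the same in this order, we first observe that an overwhelming black majority cannot be lost.

\begin{lemma}\label{lem:persist}
Let $G_2$ be $d$-regular with $d\ge1$ and $\sigma\le1/2$, and let $G$ have maximum degree at most $Cd$. For any elite set, if $|W_t|<n/(8r^2C)$, then $|W_{t'}|<n/2$ for all $t'\ge t$.
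\end{lemma}

\begin{proof}
Let $\Psi(X,Y):=\Phi(V,V)-\Phi(X,Y)$. This is the sum of $2\rho(u)\rho(v)$ over the ordered pairs $(u,v)$ that are adjacent in $G$ and have $\one_X(u)\ne\one_Y(v)$. Hence $\Psi(W_t,W_t)\le4r^2Cd|W_t|<dn/2$.

If the claim fails, then by Lemma~\ref{lem:moves}(ii) some sequence of moves from $(W_t,W_t)$ produces a set with at least $n/2$ nodes. Let $(X,Y)$ be the first pair containing such a set, and let $x:=2\one_X-\one_V$ and $y:=2\one_Y-\one_V$. The other set has fewer than $n/2$ nodes, so $\mu(x)\mu(y)\le0$. Keeping only the edges of $G_2$ and using $\rho\ge1$ and Lemma~\ref{lem:mix}, we find
\[
\Psi(X,Y)\ge dn-x^\top A_2y\ge(1-\sigma)dn\ge dn/2 .
\]
This contradicts Lemma~\ref{lem:moves}(i).
\end{proof}

This lemma also explains the range of $\alpha$. Suppose that $|Z|=\alpha n$ for a fixed $\alpha>1/(r+1)$ and that $G_1$ has no edges. Then $\mu(p_Z)=(r+1)\alpha-1>0$, so Lemma~\ref{lem:mix} gives $|W_1|=\mathcal O(\sigma^2n)$. By Lemma~\ref{lem:persist}, $Z$ is a winning set once $\sigma$ is small enough.

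\begin{theorem}\label{thm:fixed}
For every $\varepsilon>0$ there are $\beta>0$ and $d_0$ such that the following holds for $d\ge d_0$ and all sufficiently large $n$. There are a graph $G_1$ with $\bar d\le(\theta+\varepsilon)d$ and a set $Z$ of $\lfloor\alpha n\rfloor$ elites such that $Z$ is a winning set in $G$ for every $d$-regular $G_2$ with $\sigma(G_2)\le\beta$ and $|E_1\cap E_2|\le\beta dn$. In particular, $Z$ is a.a.s.\ a winning set when $G_2=\mathcal G_{n,d}$.
\end{theorem}

\begin{proof}
Let $K$ be a large integer and $h:=D/(2K)$. Partition $M$ into layers $L_1,\dots,L_{K+2}$, of which the first $K+1$ have $\lfloor hn\rfloor$ nodes each. This is possible because $(K+1)h\le D\le1-\alpha$. Let $k_j:=\lceil(D-(2j-3)h)d/r\rceil$ for $j\le K+1$, and let $k_{K+2}:=0$. Then
\begin{equation}\label{eq:kj}
rk_j\ge\bigl(D-(2j-3)h\bigr)d\qquad(1\le j\le K+2).
\end{equation}
Join each node of $L_j$ to $k_j$ elites, running through $Z$ cyclically. Since $\sum_{j=1}^{K+1}(D-(2j-3)h)=h(K+1)^2$, the number of these edges is $m\le(D/2+h)^2dn/r+n$. Each elite receives at most $\ell:=\lceil m/|Z|\rceil$ of them. Finally, place a $k_0$-regular graph on $Z$, where $k_0$ is the least even integer with $rk_0\ge\ell+(D+h)d$.

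This defines $G_1$. By~\eqref{eq:forms},
\[
\bar d=\frac{2m+k_0|Z|}{n}\le\Bigl(2+\frac1r\Bigr)\frac mn+\frac{\alpha(D+h)d}{r}+\mathcal O(1)\le\bigl(\theta+\mathcal O(h)\bigr)d+\mathcal O(1).
\]
Fix $K$ so that this is at most $(\theta+\varepsilon)d$ for all large $d$. The maximum degree of $G$ is at most $Cd$ for some $C=C(r,\alpha)$.

Let $P_j:=Z\cup L_1\cup\dots\cup L_j$. Fix $j$ with $1\le j\le K+2$ and write $p:=p_{P_{j-1}}$. Then $\mu(p)=-D+2(j-1)h+o(1)$. We have $(A_1p)_v=rk_i$ for $v\in L_i$, and $(A_1p)_v\ge rk_0-\ell\ge(D+h)d$ for $v\in Z$. By~\eqref{eq:kj}, every $v\in P_j$ satisfies
\[
(A_1p)_v+d\mu(p)\ge hd-o(1).
\]
Therefore $v\in P_j$ is black in round $j$ unless one of the following holds:
\begin{itemize}
\item[(a)] $|(A_2p)_v-d\mu(p)|\ge hd/4$;
\item[(b)] $v$ lies on at least $hd/(4r)$ edges of $E_1\cap E_2$;
\item[(c)] $v$ has at least $hd/(8r)$ neighbors in $G$ that belong to $P_{j-1}\setminus B_{j-1}$.
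\end{itemize}
Indeed, if none of them holds, then $(Ap_{B_{j-1}})_v\ge hd-3hd/4-o(1)>0$. By Lemma~\ref{lem:mix}, at most $16r^2\beta^2n/h^2$ nodes satisfy (a). Counting edges shows that at most $8r\beta n/h$ nodes satisfy (b), and at most $(8rC/h)|P_{j-1}\setminus B_{j-1}|$ satisfy (c).

Since $P_0=B_0$ and $P_{K+2}=V$, induction on $j$ gives $|W_{K+2}|\le C'\beta n$ for $\beta\le1$, where $C'$ depends only on $r$, $\alpha$ and $K$. If $\beta$ is small enough, Lemma~\ref{lem:persist} shows that $Z$ is a winning set.

For the last claim, take $d_0\ge4/\beta^2$, so that $\sigma(\mathcal G_{n,d})\le\beta$ a.a.s. The expected size of $E_1\cap E_2$ is $|E_1|d/(n-1)=\mathcal O(d^2)$, so the second condition holds a.a.s.\ by Markov's inequality.
\end{proof}

\paragraph{The Second-Order Term.} For a random regular graph, Corollary~\ref{cor:random} and Theorem~\ref{thm:any} leave a gap of order $\sqrt d$. The elites can really save this much, by giving slight priority to nodes with unusually many elite neighbors. Appendix~\ref{app:second} contains the proof.

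\begin{theorem}\label{thm:second}
There are $c_0>0$ and $d_0$, depending only on $r$ and $\alpha$, such that the following holds for $d\ge d_0$ and all sufficiently large $n$. For every $d$-regular $G_2$ with $\sigma(G_2)\le2/\sqrt d$, there are a graph $G_1$ with $\bar d\le\theta d-c_0\sqrt d$ and a set of $\lfloor\alpha n\rfloor$ elites that is a dynamo in $G$.
\end{theorem}

Let $\res(G_2)$ be the least average degree of a graph $G_1$ for which $G$ has a winning set of at most $\alpha n$ elites with influence factor $r$. Corollary~\ref{cor:random}, Theorem~\ref{thm:second} and Friedman's theorem give the following.

\begin{corollary}\label{cor:window}
For every fixed $d\ge d_0(r,\alpha)$, a.a.s.
\[
\theta d-2\kappa\sqrt d\;\le\;\res(\mathcal G_{n,d})\;\le\;\theta d-c_0\sqrt d .
\]
\end{corollary}

\section{Conclusion}

We determined the worst-case price of protecting a network with random connections. For fixed $r\ge1$ and $0<\alpha<1/(r+1)$, large $\bar d$ and much larger $n$, the necessary and sufficient degree is asymptotically $\bar d/\theta$. No other bounded-degree graph protects all networks of average degree $\bar d$ at an asymptotically lower cost.

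We did not determine the coefficient of $\sqrt d$ in Corollary~\ref{cor:window}, or the optimal dependence on $\sigma$ when $\sigma$ is not small. Our negative results also do not cover a defender who designs the new edges after inspecting the network. It would be useful to know how much such a defender can save, and how the threshold changes when random connections are combined with the stubbornness countermeasure of~\cite{oz}.

\appendix

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Choose $Z$ uniformly among the sets of size $\lfloor\alpha n\rfloor$, so that~\eqref{eq:elite} holds. By Lemma~\ref{lem:cascade} and~\eqref{eq:forms}, it suffices to find a random order on $M$ with
\begin{equation}\label{eq:goal}
\E\sum_{v\in M}\delta(v)^+\le\Bigl(\frac{D^2d}{4}-c_2\sqrt d+\mathcal O(1)\Bigr)n
\end{equation}
for some $c_2=c_2(r,\alpha)>0$.

\paragraph{The Order.} Before drawing $Z$, fix a maximal family of disjoint pairs $\{u,v\}$ of nodes at distance at least $3$ in $G_2$. The unpaired nodes lie in a ball of radius $2$, so there are at most $d^2+1$ of them. For each pair with $u,v\in M$, set $\xi_u=-\xi_v:=\operatorname{sign}(d_Z(u)-d_Z(v))$. Set $\xi:=0$ on all other nodes. Then $\sum_v\xi_v=0$, and
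\[
\Gamma:=\sum_v\xi_vd_Z(v)=\sum_{\text{pairs }\{u,v\}\subseteq M}|d_Z(u)-d_Z(v)| .
\]
The two nodes of a pair have disjoint closed neighborhoods. So, up to $o(1)$ in total variation, the pair lies in $M$ with probability $(1-\alpha)^2$, and independently $H:=d_Z(u)-d_Z(v)$ is a sum of $d$ independent symmetric $\{0,\pm1\}$-valued variables of variance $2\alpha(1-\alpha)$. Such a sum has $\E[H^4]\le4d^2$, and H\"older's inequality gives $\E|H|\ge\E[H^2]^{3/2}/\E[H^4]^{1/2}$. Hence, for large $n$,
\[
\E[\Gamma]\ge c_1\sqrt d\,n\qquad\text{with }c_1=c_1(\alpha)>0 .
\]

Let $\pi:=D/(2(1-\alpha))\in(0,1/2]$ and $\eta:=\min(\pi,c_1/4)$. Given $Z$, put each $v\in M$ into a set $S$ independently with probability $\pi+\eta\xi_v$, and let $R:=M\setminus S$. List $S$ in uniformly random order, followed by $R$ in uniformly random order. Then
\begin{equation}\label{eq:split}
\sum_{v\in M}\delta(v)^+=F+\sum_{v\in S}\delta(v)^-+\sum_{v\in R}\delta(v)^+,
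\qquad\text{where }F:=\sum_{v\in S}\delta(v).
\end{equation}

\paragraph{The Main Term.} Since $2\sum_{v\in S}i(v)=e(S,S)$, we have $F=d|S|-e(S,S)-(r+1)e(S,Z)$. Note that $\xi^\top A_2\one_Z=\Gamma$ and, as $\xi$ has zero sum, $\xi^\top A_2\one_M=-\Gamma$. Since $A_2$ has zero diagonal, independence gives
\[
\E[F\mid Z]=\pi d|M|-\pi^2e(M,M)-(r+1)\pi e(M,Z)-(r+1-2\pi)\eta\Gamma-\eta^2\xi^\top A_2\xi .
\]
Using $\pi(1-\alpha)=D/2$, the first three terms together have expectation
\[
dn\Bigl(\frac D2-\frac{D^2}4-(r+1)\alpha\frac D2\Bigr)+o(n)=\frac{D^2dn}{4}+o(n).
\]
Furthermore $r+1-2\pi\ge1$, and $|\xi^\top A_2\xi|\le\sigma dn\le2\sqrt d\,n$ by Lemma~\ref{lem:mix}. Therefore
\begin{equation}\label{eq:F}
\E[F]\le\frac{D^2dn}{4}-(\eta c_1-2\eta^2)\sqrt d\,n+o(n)\le\frac{D^2dn}{4}-\frac{\eta c_1}{2}\sqrt d\,n+o(n).
\end{equation}

\paragraph{The Error Terms.} We show that the last two sums in~\eqref{eq:split} have expectation $\mathcal O(n)$. Given $Z$, the size of $S$ has mean $\pi|M|$ and variance at most $n$. So $\bigl||S|-Dn/2\bigr|\le n^{2/3}$ with probability $1-o(1)$. As $|\delta(v)|\le rd$, the complementary event contributes $o(n)$. Fix $Z$ and $S$ satisfying this bound.

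Let $q:=\one_R-\one_S-r\one_Z$ and $y:=A_2q$, so that $y_v=d_R(v)-d_S(v)-rd_Z(v)$. We have $\mu(q)=o(1)$ and $\sd(q)\le r$. By Lemma~\ref{lem:mix},
\[
\sum_vy_v^2\le\sigma^2d^2r^2n+o(n)=\mathcal O(dn).
\]
Call $v$ \emph{typical} if $d_S(v)$ and $d_R(v)$ are both at least $Dd/4$. Both $S$ and $R$ have at least $(D/2-o(1))n$ nodes. So Lemma~\ref{lem:mix}, applied to $\one_S$ and $\one_R$, shows that only $\mathcal O(\sigma^2n)=\mathcal O(n/d)$ nodes are not typical. These contribute $\mathcal O(n)$ in total.

For $v\in S$ we have $\delta(v)=y_v+2i$, where $i$ is the number of neighbors of $v$ in $S$ that follow $v$. This number is uniform on $\{0,\dots,d_S(v)\}$. For $v\in R$ we have $\delta(v)=y_v-2i$, where $i$ is the number of neighbors of $v$ in $R$ that precede $v$. This number is uniform on $\{0,\dots,d_R(v)\}$. By~\eqref{eq:sum}, in both cases a typical node contributes at most $(|y_v|+1)^2/(Dd)$ in expectation. The sum of these bounds over all nodes is $\mathcal O(n)$.

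Together with~\eqref{eq:split} and~\eqref{eq:F}, this proves~\eqref{eq:goal} with $c_2=\eta c_1/2$. Lemma~\ref{lem:cascade} now yields a graph $G_1$ with
\[
\bar d\le\theta d-\frac{2r+1}{r^2}\,c_2\sqrt d+\mathcal O(1)
\]
and an elite set of size $\lfloor\alpha n\rfloor$ that is a dynamo in $G$. For large $d$, the theorem follows with $c_0:=c_2/r$. \qed

\end{document}
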